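# A Divisibility Criterion for Mesh Refinement by Averaging in an Adaptive Gradient Method for Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive gradient method of Klessig and Polak doubles the number of integration steps whenever progress falls below a tolerance. We ask which other step numbers $N_0<N_1<\cdots$ may be used, when Euler's formula is employed and the control is carried to each new mesh by averaging. We assume a mild bound on the growth of $N_j$ relative to the tolerances. Bounded runs then have only stationary accumulation points, for all smooth problems, if and only if the ratios $N_j/N_{j+1}$ for which $N_j$ does not divide $N_{j+1}$ have a finite sum. We also give an explicit polynomial problem on which the rule $N_{j+1}=N_j+1$ fails, and two settings in which the criterion can be relaxed.

## 1. Introduction.

Consider the problem of minimizing

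$$\phi(u)=g(x(1,u)),\tag{1.1}$$

where $u\in L_\infty^m[0,1]$ and

$$\dot x=f(x,u,t),\qquad x(0)=x_0 .\tag{1.2}$$

The gradient of $\phi$ is $h(u)=f_u^Tp$, where $\dot p=-f_x^Tp$ and $p(1)=\nabla g(x(1))$. A control is *stationary* if $h(u)=0$.

The method of Klessig and Polak [1] works, at level $j$, with step functions on $2^j$ equal cells. It takes gradient steps until the decrease in cost falls below a tolerance $\varepsilon_j$, and then passes to level $j+1$. Their theorem asserts that accumulation points of bounded runs are stationary. Its proof uses two properties of the numbers $2^j$: each divides the next, and their reciprocals are summable.

A user may prefer a gentler refinement, say by fifty per cent at a time. The current control then does not belong to the new space, and the obvious remedy is orthogonal projection, that is, averaging over the new cells. For which sequences $\{N_j\}$ does the convergence theorem survive?

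Since Euler's formula has an error of order $1/N_j$, the discussion in [1, (2.7)] suggests the answer $\sum 1/N_j<\infty$. The true answer is far more restrictive. Put

$$\delta_j=\begin{cases}0&\text{if }N_j\text{ divides }N_{j+1},\\ N_j/N_{j+1}&\text{otherwise.}\end{cases}\tag{1.3}$$

Suppose that the tolerances decrease at least geometrically, and that

$$\sup_j\ \varepsilon_j(\log N_j)^5<\infty .\tag{1.4}$$

For the tolerances $\varepsilon_j=\alpha^j\varepsilon_0$ of [1], this holds whenever $\log\log N_j=o(j)$. We shall prove that *the convergence theorem holds for all smooth problems if and only if $\sum\delta_j<\infty$.*

With the tolerances of [1], therefore, each of the rules
$$N_{j+1}=\lceil 3N_j/2\rceil,\qquad N_{j+1}=2N_j+1,\qquad N_{j+1}=(j+1)N_j+1$$
fails on some $C^\infty$ problem, whereas $N_{j+1}=(j+1)^2N_j+1$ never fails. We shall also see that a restriction such as (1.4) cannot be omitted.

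The theory of consistent approximations which grew out of [1] retains nested spaces [2], [3], although practical methods often relocate mesh points [4]. Nonnested multigrid methods for quadratic problems are analyzed in [5]. Closest in spirit to our negative results is Dupont's observation [6] that frequent mesh changes can make a Galerkin method for the heat equation converge to a wrong function. We know of no earlier necessary and sufficient condition on the meshes of an optimization algorithm. We borrow from [7] the practice of building a smooth cost around an intended run, and from Glimm [8] the idea of replacing averages by random samples.

Section 2 treats a model with an arbitrary transfer rule. Section 3 contains the sufficient conditions, Section 4 the proof of necessity, and Section 5 the polynomial example.

## 2. An Algorithm Model.

**2.1 Definition:** Let $D_N$ be the space of controls which take a constant value $u^s$ on each cell $[t_s,t_{s+1})$, where $t_s=s/N$. For $u\in D_N$, let
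$$x_{s+1}=x_s+\tfrac1Nf(x_s,u^s,t_s),\qquad \phi_N(u)=g(x_N).$$
As in [1], the state and adjoint are then integrated backwards from $x'_N=x_N$, $p_N=\nabla g(x_N)$:
$$x'_s=x'_{s+1}-\tfrac1N f,\qquad p_s=p_{s+1}+\tfrac1N f_x^Tp_{s+1},\qquad h_N(u)^s=f_u^Tp_{s+1}.$$
Here $f$ and its derivatives are evaluated at $(x'_{s+1},u^s,t_s)$. □

If $f$ does not depend on $x$, as in both of our examples, then $h_N$ is exactly the $L_2$ gradient of $\phi_N$.

**2.2 Assumption:** The functions $f$ and $g$ are of class $C^\infty$. For each $R$, all states $x(t,u)$, $x_s$, $x'_s$ generated by controls with $\|u\|_\infty\le R$ lie in one compact set. (Linear growth of $f$ in $x$, uniformly for bounded $u$, suffices.) □

We write $C$ and $c$ for positive constants which may depend on the problem and on $R$, but not on the mesh. In deriving estimates we may cut off $f$ and $g$ outside a compact set. For controls bounded by $R$, Gronwall's inequality gives

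$$\|h(u)\|_\infty\le C,\quad |\phi(u)-\phi(u')|\le C\|u-u'\|_1,\quad \|h(u)-h(u')\|_2\le C\|u-u'\|_2 .\tag{2.3}$$

For $u\in D_N$ the differential equations are smooth on each cell. The usual error bound for Euler's formula, applied forwards and then backwards, therefore gives

$$|\phi_N(u)-\phi(u)|+\|h_N(u)-h(u)\|_\infty\le C/N .\tag{2.4}$$

**2.5 Algorithm Model:** The data are positive integers $N_0<N_1<\cdots$, numbers $\alpha,\beta\in(0,1)$ and $\lambda_{\min}\in(0,1]$, tolerances with $0<\varepsilon_{j+1}\le\alpha\varepsilon_j$, transfer maps $T_j:D_{N_j}\to D_{N_{j+1}}$, and $u_0\in D_{N_0}$.

*Step 0:* Set $i=j=0$.

*Step 1:* Let $N=N_j$. Try $\lambda=1$, and then $\lambda=\beta,\beta^2,\dots$ as long as $\lambda\ge\varepsilon_j\lambda_{\min}$, until
$$\phi_N(u_i-\lambda h_N(u_i))-\phi_N(u_i)\le-\tfrac\lambda2\|h_N(u_i)\|_2^2 .$$
Set $u^+=u_i-\lambda h_N(u_i)$ if the search succeeds, and $u^+=u_i$ otherwise. Let $\Delta_i=\phi_N(u_i)-\phi_N(u^+)$.

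*Step 2:* If $\Delta_i\ge\varepsilon_j$, accept the step and set $u_{i+1}=u^+$. Otherwise reject it, set $\bar u_j=u_i$ and $u_{i+1}=T_j\bar u_j$, and increase $j$ by one.

*Step 3:* Increase $i$ by one and return to Step 1. □

*Comment:* With dyadic meshes, geometric tolerances and $T_j$ the inclusion, this is algorithm (4.38) of [1]. We also count transfers as iterations, so that every run is infinite. A run is *bounded* if $\sup_i\|u_i\|_\infty<\infty$.

The cost of the $j$-th transfer is

$$b_j=\phi_{N_{j+1}}(T_j\bar u_j)-\phi_{N_j}(\bar u_j).\tag{2.6}$$

**2.7 Theorem:** Suppose that (2.2) holds, that a run of (2.5) is bounded, and that the partial sums of $\sum b_j$ are bounded above. Then $\|h(u_i)\|_2\to0$, and every $L_2$ accumulation point of the run is stationary.

*Proof:* The computed costs are bounded. Hence each level ends, and $j\to\infty$. By telescoping, the accepted decreases $\Delta_i$ have a finite sum. The rejected ones are smaller than $\varepsilon_j$. Thus $\Delta_i\to0$.

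By (2.3), there is a power $\lambda_*$ of $\beta$ such that
$$\phi(u_i-\lambda_*h(u_i))-\phi(u_i)\le-\tfrac34\lambda_*\|h(u_i)\|_2^2\quad\text{for all }i.$$
Suppose that $\|h(u_i)\|_2\ge\gamma>0$ for infinitely many $i$. For large such $i$, (2.3) and (2.4) show that $\lambda_*$ passes the test in Step 1, and also $\lambda_*\ge\varepsilon_j\lambda_{\min}$. The search then stops at some $\lambda\ge\lambda_*$, so that $\Delta_i\ge\lambda_*\gamma^2/4$. This is a contradiction. The last assertion follows from (2.3). □

**2.8 Remark:** The same proof gives $\|h(\bar u_j)\|_2\to0$ for every bounded run, whatever the $b_j$. What is at stake is the behavior of the whole sequence, as in [1]. □

## 3. Sufficient Conditions.

**3.1 Definition:** Let $P_N$ replace a control by its mean on each of the $N$ cells. For fixed tolerances and line search parameters, we call $\{N_j\}$ *admissible* if the following holds with $T_j=P_{N_{j+1}}$: for every problem satisfying (2.2), every $L_2$ accumulation point of every bounded run is stationary. □

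**3.2 Theorem:** The sequence $\{N_j\}$ is admissible if either (i) $\sum\delta_j<\infty$, or (ii) $\varepsilon_j\log N_j\to\infty$.

*Proof:* Let $d_j=\bar u_j-P_{N_{j+1}}\bar u_j$. By (2.3) and (2.4), $|b_j|\le C\|d_j\|_1+C/N_j$.

(i) The function $d_j$ vanishes outside those new cells which contain an old node in their interior. Hence $\|d_j\|_1\le C\delta_j$. Also, $\delta_j\to0$ implies $N_{j+1}\ge2N_j$ for large $j$. Thus $\sum|b_j|<\infty$, and (2.7) applies.

(ii) Let $\operatorname{Var}$ denote total variation. By (2.1), $\operatorname{Var}h_N(u)\le C(1+\operatorname{Var}u)$. A step therefore multiplies $1+\operatorname{Var}u$ by at most a constant, while averaging does not increase it. There are at most $C\sum_{k\le j}1/\varepsilon_k\le C/\varepsilon_j$ accepted steps up to the end of level $j$. Consequently $\operatorname{Var}\bar u_j\le N_j^{1/2}$ for large $j$, and
$$\|d_j\|_1\le\operatorname{Var}\bar u_j/N_{j+1}\le N_j^{-1/2}.$$
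Since eventually $N_j\ge e^{1/\varepsilon_j}$, we again have $\sum|b_j|<\infty$. □

For one important class of problems no condition is needed, not even the summability of the integration errors assumed in [1].

**3.3 Theorem:** Suppose that the problem satisfies (2.2) and arises, by adjoining a state, from
$$\min\ g_0(x(1))+\int_0^1L(x,u,t)\,dt,\qquad \dot x=a(x,t)+B(x,t)u,$$
with $L_{uu}$ positive definite. Let $T_j=P_{N_{j+1}}$. Then, for every increasing sequence $\{N_j\}$, every bounded run satisfies $\|h(u_i)\|_2\to0$.

*Proof:* Write $N=N_j$, $N'=N_{j+1}$, $u=\bar u_j$, $\tilde u=P_{N'}u$ and $d=u-\tilde u$. Let $x,\tilde x$ be the corresponding trajectories, and put
$$\rho(t)=\Big|\int_0^tB(\tilde x(s),s)d(s)\,ds\Big|.$$
The function $d$ has mean zero on each new cell, and $\tilde x$ is Lipschitz. Hence the complete cells contribute at most $C\|d\|_1/N'$ to $\rho(t)$. The incomplete cell $I$ contributes at most $C\int_I|d|$. It follows that $\rho(1)+\|\rho\|_1\le C\|d\|_1/N'$.

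Gronwall's inequality gives $|x(t)-\tilde x(t)|\le\rho(t)+C\|\rho\|_1$. By uniform convexity on compact sets,
$$\phi(u)-\phi(\tilde u)\ge c\|d\|_2^2+\int_0^1L_u(\tilde x,\tilde u,t)\,d\,dt-C\|d\|_1/N' .$$
The integral is also $O(\|d\|_1/N')$, since $L_u(\tilde x,\tilde u,t)$ is Lipschitz on each new cell.

By lemma (B.1), $\phi_N=\phi+e/N+O(N^{-2})$ on $D_N$, where $e$ is bounded and Lipschitz in $L_1$. Therefore
$$b_j\le-c\|d\|_2^2+\frac{C\|d\|_2}{N}+C\Big(\frac1N-\frac1{N'}\Big)+\frac C{N^2}\le C\Big(\frac1N-\frac1{N'}\Big)+\frac C{N^2}.$$
These bounds are summable for every increasing sequence of integers, so (2.7) applies. □

For general problems, a different transfer makes the expected condition sufficient.

**3.4 Theorem:** Suppose that (2.2) holds and that $\sum1/N_j<\infty$. Let $T_ju$ take the value $u(\tau_I)$ on each new cell $I$, where the points $\tau_I$ are independent and uniformly distributed in their cells. Then, almost surely, either the run is unbounded or $\|h(u_i)\|_2\to0$.

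*Proof:* Fix $R$, and suppose that $u=\bar u_j$ is bounded by $R$. Put $N'=N_{j+1}$. Replace $u$ by $T_ju$ one new cell at a time, from left to right.

Consider the replacement on $I=[t',t'')$. Let $X$ be the state at $t'$, and $p$ the adjoint at $t''$, for the control held just before this replacement. Neither depends on $\tau_I$. The final cost is a function of the state at $t''$ with gradient $p$ and bounded second derivatives. The replacement therefore changes $\phi$ by
$$\int_I p^T\big[f(X,u(\tau_I),t')-f(X,u(t),t')\big]\,dt+O(N'^{-2}).$$
The integral is $O(1/N')$ and has conditional mean zero.

Summing over $I$ and using (2.4), we obtain $b_j=m_j+O(1/N_j)$. Given the earlier levels, $m_j$ has mean zero and variance at most $C/N_j$. Set $m_j=0$ if $\bar u_j$ is undefined or is not bounded by $R$. Then $\sum m_j$ is a martingale bounded in mean square, and it converges almost surely. Now apply (2.7), and let $R$ run through the integers. □

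## 4. Necessity of the Divisibility Criterion.

In this section we assume (1.4) and $\sum\delta_j=\infty$, and we take $T_j=P_{N_{j+1}}$.

The idea is that the average of two values on opposite sides of a hill can land on its summit. At every level, weak forces will spread the cell values on both sides of such a hill, so that the next transfer deposits a fraction of order $\delta_j$ on top. When the deposits fill one per cent of the horizon, they allow another component of the control to be lifted. That component is released after the rest of the control has become nearly constant.

We need two lemmas. The first is proved in Appendix A.

**4.1 Lemma:** There is a $C^\infty$ function $\psi:\mathbb R\to[-1,1]$ with the following property. If $N$ is large and $N'>N$ is not a multiple of $N$, then at least $N/20$ indices $s\in\{1,\dots,N-1\}$ satisfy both of these conditions:

(i) the fractional part of $sN'/N$ lies in $[1/3,2/3]$;

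(ii) $\psi((s-1)/N)$ and $\psi(s/N)$ have opposite signs, and absolute values at least $\exp(-\log^2N)$. □

**4.2 Lemma:** Let $F(v)$ be one of the polynomials
$$v-c\ \ (|c|\le6),\qquad (v-c)(v^2-36)\ \ (|c|\le1),\qquad v(v^2-r^2)(v^2-36)\ \ (\tfrac52\le r\le\tfrac72).$$
Call a zero of $F$ stable if $F'>0$ there, and unstable otherwise. Apply to $v_0\in[-7,7]$ a finite succession of maps
$$v\mapsto v-a_kF(v)-E_k(v),\qquad 0\le a_k\le1.$$
Suppose that each map is increasing on $[-7,7]$, and that $E_kF>0$ wherever $E_k\ne0$.

There is an absolute constant $C_0$ with the following property. If $0<\gamma<1$, if $v_0$ is at distance at least $\gamma$ from the unstable zeros, and if $\sum a_k\ge C_0\log(2/\gamma)$, then the orbit moves monotonically to within $\gamma$ of the stable zero which attracts $v_0$ under $\dot v=-F(v)$.

*Proof:* The maps are increasing and fix the zeros of $F$. Hence the orbit moves in the direction of $-F$ and crosses no zero. Uniformly over the family, $|F(v)|$ is at least a constant $c_1>0$ times the distance to the nearest zero. While the nearest zero is unstable, the distance from it grows by a factor at least $1+c_1a_k$. Afterwards, the distance to the stable zero is multiplied by at most $1-c_1a_k$. □

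We now construct the problem. The control is $u=(v,w,z,\theta)\in\mathbb R^4$. Its last two components enter the cost only through their integrals over $[0,1]$. If initially constant in time, they remain so, and we identify them with their integrals.

Let $Q$ be a $C^\infty$ function with $Q=0$ on $(-\infty,4]$, $Q'>0$ on $(4,5)$, and $Q=1$ on $[5,\infty)$. For a small $\sigma>0$, put

$$y=\int_0^1(1-Q(|v|))\,Q(w)\,dt,\qquad G=\sigma\big[1-(1-Q(500y))(1-Q(z))\big].\tag{4.3}$$

The weak forces come from eight functionals, which we call *instructions*:

$$\begin{aligned}
Y^1&=\textstyle\int A(v)\,dt, & Y^5&=\tfrac12\textstyle\int Q(|v|)\,w^2\,dt,\\
Y^2&=\tfrac12(z-6)^2, & Y^6&=\tfrac12\textstyle\int(1-Q(w))(v-\psi(t))^2dt,\\
Y^3&=\tfrac12\textstyle\int(v^2+w^2)\,dt,\qquad & Y^7&=\textstyle\int(1-Q(w))B(v)\,dt,\\
Y^4&=\tfrac12z^2, & Y^8&=\tfrac12\textstyle\int(w-6)^2dt.
\end{aligned}\tag{4.4}$$

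Here $A(0)=B(0)=0$, $A'=v(v^2-r^2)(v^2-36)$ and $B'=(v-c)(v^2-36)$.

For each level $j$ we shall choose $r\in[5/2,7/2]$ and $c\in[-1,1]$, and decide whether to keep $Y^2,Y^3,Y^4$ or to replace all three by zero. Denote the resulting instructions by $Y_j^k$. Let $K$ bound the absolute values of all possible instructions, and of their Euler approximations, for controls with values in $[-8,8]^4$.

The component $\theta$ is a counter which switches the instructions on in turn. Let $J$ be large. For $j\ge J-1$ set
$$\mu_j=\alpha^{-1/4}\varepsilon_j^{1/2},\qquad \kappa_j=e^{-\sqrt j},\qquad \eta_j=e^{-\log^2N_j},\qquad \gamma_j=\frac{\eta_j}{4N_j}.$$
For $j\ge J$, divide $I_j=[-1/j,-1/(j+1)]$, whose length we call $\ell_j$, into nine equal intervals. The first is the *gate* of $I_j$, and the others are its *slots* $1,\dots,8$.

By rescaling fixed smooth profiles, define the following functions of $\theta$.

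- The function $a_{jk}$ has compact support in the interior of slot $k$ of $I_j$. It rises monotonically to $\kappa_j$, equals $\kappa_j$ on the middle third of the slot, and falls monotonically to zero. In particular, $|a_{jk}'|$ is smooth.
- The function $\mu$ falls from $\mu_{j-1}$ to $\mu_j$ on the first half of the gate of $I_j$, and equals $\mu_j$ on the rest of $I_j$. It equals $\mu_{J-1}$ to the left of $I_J$, and zero for $\theta\ge0$.

The cost is

$$\phi=G+V(\theta)+\sum_{j\ge J}\sum_{k=1}^8a_{jk}(\theta)Y_j^k,\qquad V(0)=0,\quad -V'=\mu+K\sum_{j,k}|a'_{jk}| .\tag{4.5}$$

Every instruction is a linear combination, with bounded coefficients, of $1,z,z^2$ and a fixed finite list of integrals. Take these integrals, together with $y,z,\theta$, as terminal states. Then (4.5) has the form (1.1)–(1.2), with $f$ independent of $x$.

On $I_j$, the derivatives of order $q$ of $a_{jk}$ and $\mu$ are $O(j^{2q}(\kappa_j+\mu_{j-1}))$, which tends to zero. Hence $g$ is $C^\infty$, also at $\theta=0$, and (2.2) holds.

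Take $\sigma$ small and $J$ large, independently of the choices in (4.4). For controls with values in $[-8,8]^4$, and for all $N$, we can then arrange that $\|h_N\|_\infty\le1/4$ and that $h_N$ has $L_2$ Lipschitz constant at most $1-\sqrt\alpha$. We can also arrange that all scalar maps to which we apply (4.2) are increasing. Finally, we require that $\gamma_j\le1/10$, and that (4.1) applies to $N_j$, for all $j\ge J$.

**4.6 Lemma:** For large $J$, whatever the choices in (4.4), the following hold while the control has values in $[-7,7]^4$.

(i) Step 1 selects $\lambda=1$.

(ii) At level $j$, a step from $\theta\in I_j$ is accepted, and it increases $\theta$ by an amount between $\mu_j$ and $\ell_j/1000$.

(iii) While $\theta$ crosses slot $k$ of $I_j$, the values of $a_{jk}(\theta)$ add up to at least $C_0\log(2/\gamma_j)$.

(iv) Suppose that $\theta$ lies in the third quarter of the gate of $I_j$ and that the gradient of $G$ vanishes. Then the step is rejected at every level below $j$.

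*Proof:* The unit step decreases $\phi_N$ by at least $\frac12(1+\sqrt\alpha)\|h_N\|_2^2$. This gives (i).

On $I_j$, (4.5) gives
$$\mu_j\le-\partial\phi_N/\partial\theta\le\mu_{j-1}+C\kappa_j/\ell_j=o(\ell_j).$$
The decrease is thus at least $\sqrt\alpha\,\mu_j^2=\varepsilon_j$, which proves (ii).

On the middle third of a slot, the increment of $\theta$ is exactly $\mu_j$. The sum in (iii) is therefore at least
$$\kappa_j\ell_j/(30\mu_j)\ge c\,e^{-\sqrt j}j^{-2}\varepsilon_j^{-1/2}.$$
By (1.4), $\log(2/\gamma_j)\le C\varepsilon_j^{-2/5}$. Since $\varepsilon_j\le\alpha^j\varepsilon_0$, (iii) follows.

In (iv) only $\theta$ moves, and the decrease is exactly $\mu_j^2\le\sqrt\alpha\,\varepsilon_{j-1}<\varepsilon_{j-1}$. □

**4.7 Theorem:** Suppose that (1.4) holds. Then $\{N_j\}$ is admissible if and only if $\sum\delta_j<\infty$. If the sum diverges, there is a $C^\infty$ problem with four controls which has a bounded run with the following property: a subsequence of its accepted iterates converges uniformly to a constant, nonstationary control.

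*Proof:* Sufficiency is (3.2)(i). For necessity we use (4.5), starting from $u_0=(6,6,0,\theta_0)$, where $\theta_0$ is the midpoint of the gate of $I_J$. By (4.6)(iv), the algorithm reaches level $J$ without changing this control.

Let "near" mean within $1/10$ in each component. Call a cell *charged* if its value $(v,w)$ is near $(0,6)$. We shall show by induction that each level $j\ge J-1$ ends in the following position:

**4.8** The counter lies in the first three quarters of the gate of $I_{j+1}$, and $z$ is near $0$. Every cell is charged or is near $(\pm6,6)$. The total length $y_j$ of the charged cells is less than $1/100$.

This holds for level $J-1$. Suppose that it holds for level $j-1$. After the transfer, every cell has $w$ near $6$ and $|v|\le6.1$. By (4.6), the counter now traverses $I_j$ at level $j$.

We make the choices in (4.4) as the counter reaches the corresponding slots. This is legitimate, because these choices affect neither the earlier gradients nor, by (4.6), the outcomes of the earlier tests. In each slot we apply (4.2) with $\gamma=\gamma_j$. Since all motions are monotone, the control stays in $[-7,7]^4$.

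*The gate and slot 1.* Choose $r$ at distance at least $\gamma_j$ from the $N_j$ values of $|v|$ produced by the transfer. This is possible because $2N_j\gamma_j<1$. Apart from the counter, only $v$ moves. The contribution of $G$ to its gradient is a nonnegative multiple of $-\frac d{dv}Q(|v|)$, which has the sign of $A'$ wherever it is nonzero.

By (4.2), the cells with $|v|<r$ become charged, and the others end near $(\pm6,6)$. Let $y_j^*$ be the total length of the charged cells at this moment. It equals the quantity $y$ of (4.3).

*Slots 2, 3 and 4.* If $y_j^*<1/100$, replace these instructions by zero, so that only the counter moves. Otherwise keep them, and say that a *release* occurs at level $j$. A release proceeds as follows.

- In slot 2 we have $500y\ge5$, so the gradient of $G$ vanishes. Thus $z$ moves near $6$.
- In slot 3 we have $z>5$, so the gradient of $G$ again vanishes. Every value of $v$ and $w$ moves to within $\gamma_j$ of zero, and then $y=0$.
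- In slot 4 the cells are at rest, and $z$ obeys $z\mapsto z-a_{j4}z-\sigma Q'(z)$. Thus $z$ returns near $0$.

*Slot 5.* The cells near $(\pm6,6)$ move near $(\pm6,0)$, and the others do not move. Every uncharged cell now has $w$ near $0$.

*Slot 6.* On each uncharged cell, $v$ moves to within $\gamma_j$ of $\psi(t_s)$, where $t_s$ is the left endpoint of the cell. The charged cells do not move.

*Slot 7.* Choose $c\in[-\eta_j/2,\eta_j/2]$ at distance at least $\gamma_j$ from all current values of $v$. This is possible because $2N_j\gamma_j<\eta_j$. Every uncharged cell moves near $(\pm6,0)$. If $|\psi(t_s)|\ge\eta_j$, the sign is that of $\psi(t_s)$.

*Slot 8.* The uncharged cells move near $(\pm6,6)$, and the charged cells remain charged.

Throughout slots 5 to 8, the integrand of $y$ is locally constant at every cell value, and $z$ is near $0$. Hence $G$ exerts no force. The cutoff factors in the active instruction are locally constant as well. This justifies the motions just described.

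The gradient of $G$ still vanishes when the counter enters the next gate. By (4.6)(iv), the level ends in position (4.8). Here $y_j=0$ after a release, and $y_j=y_j^*$ otherwise. This completes the induction.

Next we claim that

$$y_{j+1}^*\ge y_j+\delta_j/100\qquad(j\ge J).\tag{4.9}$$

This is clear if $\delta_j=0$. Otherwise, observe that a new cell becomes charged whenever its averaged value satisfies $|v|<5/2$.

At most $2y_jN_j$ old nodes are endpoints of charged cells. A new cell contained in a charged old cell remains charged. Hence the length lost from the charged set is at most $2y_jN_j/N_{j+1}=2y_j\delta_j$.

At least $(1/20-2y_j)N_j$ of the nodes supplied by (4.1) lie between two uncharged cells. On these two cells $v$ is near $6$ and near $-6$, in some order. The new cell containing such a node gives each of them a weight between $1/3$ and $2/3$. Its average therefore satisfies $|v|\le2.1$, and it becomes charged. These new cells are distinct, and are disjoint from the old charged set. Thus
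$$y^*_{j+1}\ge y_j+(1/20-4y_j)\delta_j,$$
and (4.9) follows from $y_j<1/100$.

Since $\sum\delta_j=\infty$, (4.9) forces infinitely many releases. In slot 4 of each release, $z$ descends in steps of at most $1/4$. Some accepted iterate therefore has $z\in[4.25,4.75]$, $|v|,|w|\le\gamma_j$ and $\theta\in I_j$. A subsequence of these iterates converges uniformly to $\hat u=(0,0,\hat z,0)$, with $\hat z\in[4.25,4.75]$. Finally,
$$h(\hat u)=(0,0,\sigma Q'(\hat z),0)\ne0 .\qquad\square$$

**4.10 Remark:** Some restriction like (1.4) is needed. Let $N_{2k+1}=N_{2k}+1$, and let $N_{2k}$ grow fast enough for (3.2)(ii) to hold. This sequence is admissible, although $\sum\delta_j=\infty$. □

## 5. A Polynomial Example.

The problem (4.5) depends on the meshes and is not analytic. For the slowest refinement, one fixed polynomial problem and a control with a single jump suffice.

The control is $(v,z)$, and $z$ again enters only through its integral. Put $\xi=16z-14$ and $k(\xi)=\xi^3-\xi/2$. Let

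$$\phi=\sigma\Big[U(z)+(1-z)\int_0^1\Big(\frac{v^4}4-\frac{(1+z)v^3}3+\frac{zv^2}2\Big)dt\Big],\qquad U'(z)=\frac{(4z-3)(14+k(\xi))}{192}.\tag{5.1}$$

This is an autonomous polynomial problem, for which Euler's formula is exact on $D_N$. The $v$ component of the gradient is $\sigma(1-z)\,v(v-1)(v-z)$.

Let $\chi_y$ be the indicator function of $[0,y)$, and put $\nu=16y-14$. For $|\xi|\le1$ and $0\le v\le1$, direct differentiation gives

$$\frac{\partial\phi}{\partial z}=\frac{\sigma(4z-3)}{192}\Big[k(\xi)-\nu+O(\|v-\chi_y\|_1)\Big],\qquad 4z-3\ge\tfrac14 .\tag{5.2}$$

Fix $\sigma$ so small that steps from this region stay in a neighborhood on which the gradient has Lipschitz constant less than one, and change $\xi$ by less than $1/2$. Then $\lambda=1$ is always selected. Moreover, the update of each variable is increasing in that variable when the others are fixed.

**5.3 Theorem:** Let $N_{j+1}=N_j+1$ and $T_j=P_{N_{j+1}}$. Suppose that $N_0$ is a sufficiently large multiple of $8$, and that $\sup_jN_j\varepsilon_j$ is sufficiently small. Then the run for (5.1) which starts from $v=\chi_{7/8}$, $\xi=-1/\sqrt2$ is bounded and has a nonstationary $L_2$ accumulation point.

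*Proof:* Write $o(1)$ for quantities which tend to zero with $1/N_j+N_j\varepsilon_j$. We claim that each level ends with a node $y=s/N_j$ such that
$$0\le v\le 1,\quad \|v-\chi_y\|_\infty=o(1),\quad |\xi|\le1,\quad|\nu|\le0.2,\quad k(\xi)=\nu+o(1),$$
and in one of the following two states:

(A) $\xi<0$, and either $\xi\le-0.5$ or $\nu\ge0.1$;

(B) $\xi>0$, and either $\xi\ge0.5$ or $\nu\le-0.1$.

The initial control is stationary, so level $0$ ends at once in state (A).

Suppose that level $j$ ends in state (A). The transfer produces one mixed cell, with value $y+o(1)$. The other cells are within $o(1)$ of $0$ or $1$, and they move towards those values as long as $|\xi|\le1$. Hence the error term in (5.2) remains $o(1)$. Since $k(\pm1)=\pm0.5$, the interval $|\xi|\le1$ is in turn invariant.

In state (A) we have $y-z=(\nu-\xi)/16\ge1/160$. Since $k(\xi)-\nu=o(1)$ initially, $z$ moves by $o(1)$ in any bounded number of steps. The mixed cell therefore rises above $0.95$ in a bounded number of steps. These steps are accepted, because this cell alone gives $\|h\|_2^2\ge c/N_{j+1}$. As $z\le15/16<0.95$, the cell continues to rise afterwards.

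At the end of the level, $\|h\|_2^2<2\varepsilon_{j+1}$, so the gradient is $o(1)$ on every cell. Using primes for the values at this moment, we obtain
$$y'=\frac{s+1}{N_j+1},\qquad \|v'-\chi_{y'}\|_\infty=o(1),\qquad k(\xi')=\nu'+o(1).$$
Since $k<0.14$ on $[-1,0]$, we have $\nu<\nu'\le0.2$. There are two cases.

- If $\nu'\ge0.1$, then $k(\xi')>0$. Hence either $\xi'<0$, which is state (A), or $\xi'>0.7$, which is state (B).
- If $\nu'<0.1$, then $\nu<0.1$ and so $\xi\le-0.5$. Since $k(-0.5)=0.125$, (5.2) prevents $\xi$ from crossing $-0.5$. The state remains (A).

The argument from state (B) is the same with signs reversed. There the mixed cell falls below $0.8<13/16$, and $y'=s/(N_j+1)$. This proves the claim.

While state (A) persists, $N_j(1-y)$ is constant. While state (B) persists, $N_jy$ is constant. Because $|\nu|\le0.2$, neither state can persist forever. Hence infinitely many levels lead from (A) to (B).

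In each such level $\nu'\ge0.1$, and some accepted iterate has $\xi\in[0,0.7]$, where $k\le0$. A subsequence of these iterates converges in $L_2$ to a control $(\chi_{\hat y},\hat z)$ with $k(\hat\xi)-\hat\nu\le-0.1$. By (5.2), this control is not stationary. □

## Appendix A: A Smooth Function Which Oscillates on Every Fine Mesh

**A.1 Proof of lemma (4.1):** Attach independent, uniformly distributed signs $\omega(\rho)$ to the rational numbers $\rho$. Let $\zeta$ be a $C^\infty$ function supported in $(-1,1)$, with $0\le\zeta\le1$ and $\zeta(0)=1$. Define
$$\psi(t)=\sum_{q>1000}e^{-\log^2q}\sum_{a:\ \gcd(a,q)=1}\omega(a/q)\,\zeta\big(q^3(t-a/q)\big).$$
For fixed $q$ the supports are disjoint, and $\sum_q q^{3n}e^{-\log^2q}<\infty$ for every $n$. Hence $\psi$ is $C^\infty$, and $|\psi|\le1$.

Call $s\in\{0,\dots,N-1\}$ *exceptional* if the reduced denominator of $s/N$ is at most $1000$, or if
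$$0<\operatorname{dist}(qs/N,\mathbb Z)<q^{-2}\quad\text{for some }q>1000.$$
For fixed $q$, the numbers $qs/N$ are equally distributed, modulo one, over the multiples of $\gcd(q,N)/N$. The displayed condition therefore holds for at most $2Nq^{-2}$ indices. There are thus at most $10^6+N/500$ exceptional indices, which is at most $N/400$ for large $N$.

If $s$ is not exceptional, only the term centered at $s/N$ contributes to $\psi(s/N)$. This value then has the sign $\omega(s/N)$, and absolute value at least $e^{-\log^2N}$.

Now let $M=N/\gcd(N,N')\ge2$. The fractional parts of $sN'/N$ are equally distributed over the multiples of $1/M$. The interval $[M/3,2M/3]$ contains at least $M/5$ integers. Hence the set $S$ of indices satisfying (4.1)(i) has at least $N/5$ elements. It depends only on $N$ and on the residue of $N'$ modulo $N$.

The products $\omega((s-1)/N)\,\omega(s/N)$, $1\le s<N$, are independent uniform signs. Hoeffding's inequality [9] bounds by $e^{-2na^2}$ the probability that fewer than $(1/2-a)n$ of $n$ such signs are negative. Thus at least $N/15$ of the products indexed by $S$ are negative, except with probability at most $e^{-N/90}$.

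Since $\sum_N Ne^{-N/90}<\infty$, some choice of signs has this property for all large $N$ and all nonzero residues. Discard the indices for which $s$ or $s-1$ is exceptional. At least $N/15-N/200>N/20$ indices remain. □

## Appendix B: The Leading Error Term of Euler's Formula

The following is a form of the classical error expansion (see [10]). We include a proof because we need it uniformly over all bounded step functions.

**B.1 Lemma:** Under (2.2), uniformly for $u\in D_N$ with $\|u\|_\infty\le R$,
$$\phi_N(u)=\phi(u)+\frac{e(u)}N+O(N^{-2}),\qquad e(u)=-\frac12\int_0^1p^T(f_xf+f_t)\,dt.$$
On the controls bounded by $R$, the functional $e$ is bounded and is Lipschitz in $L_1$.

*Proof:* Let $E_s=x_s-x(t_s)$, which is $O(1/N)$. Taylor expansion on a cell gives
$$E_{s+1}=E_s+\frac1Nf_xE_s-\frac1{2N^2}(f_xf+f_t)+O(N^{-3}),$$
$$p(t_s)=p(t_{s+1})+\frac1Nf_x^Tp(t_{s+1})+O(N^{-2}).$$
Consequently,
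$$p(t_{s+1})^TE_{s+1}-p(t_s)^TE_s=-\frac1{2N}\int_{t_s}^{t_{s+1}}p^T(f_xf+f_t)\,dt+O(N^{-3}).$$
Sum over $s$, and use $\phi_N(u)-\phi(u)=p(1)^TE_N+O(N^{-2})$. The properties of $e$ hold because $x$ and $p$ are bounded and, in the uniform norm, are Lipschitz functions of $u\in L_1$. □

**Conclusion:** When controls are transferred by averaging and (1.4) holds, the nesting of meshes in [1] can be relaxed exactly as far as $\sum\delta_j<\infty$ allows. The obstacle lies in the transfer: in the polynomial example there is no integration error at all. It disappears for systems affine in the control with a strongly convex control cost. For general smooth problems, random sampling removes it almost surely as soon as $\sum1/N_j<\infty$.

We have not determined the exact criterion for analytic problems, for deterministic point sampling, or for the very fast refinements covered by neither (1.4) nor (3.2)(ii).
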